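# The price of smoothing in the low-rank approach to semidefinite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Burer–Monteiro factorization $X=YY^*$, with $Y$ of size $n\times k$, for real and complex semidefinite programs with unit diagonal. Pumir, Jelassi and Boumal showed that if the cost receives Gaussian noise of level $\sigma$ and $k=\tilde\Omega(\sqrt n)$, then $\varepsilon$-approximate second-order stationary points are nearly optimal. The leading term of their bound is $n^3\varepsilon^2/\sigma^2$, which gives an error proportional to $\varepsilon^{2/3}$ in the original problem. We determine how far this can be improved. In the high-accuracy regime, the worst-case gap is $\Theta(n^{1/3}k^{-7/3}\varepsilon^2/\sigma^2)$. The exponent $2/3$ cannot be increased by any perturbation drawn independently of the cost, for ranks up to $n/2$ in the real case and $n/3$ in the complex case. The real threshold is exact: for $k>n/2$, the gap is at most $5n\varepsilon$ for every cost, with no perturbation.

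## 1 Introduction

Let $\mathbb K=\mathbb R$ or $\mathbb C$, and let $C$ be self-adjoint of size $n$. We are interested in the program

$$
\min_X\ \langle C,X\rangle\quad\text{subject to}\quad \operatorname{diag}(X)=\mathbf 1,\quad X\succeq0. \tag{SDP}
$$

Over $\mathbb R$ this is the Max-Cut relaxation. Over $\mathbb C$ it includes the PhaseCut relaxation of phase retrieval [22]. Burer and Monteiro [6] replace it with the smaller, non-convex problem

$$
\min_{Y\in\mathbb K^{n\times k}}\ \langle C,YY^*\rangle\quad\text{subject to}\quad \operatorname{diag}(YY^*)=\mathbf 1. \tag{P}
$$

Local methods for (P) return an approximate second-order stationary point (SOSP), with tolerance $\varepsilon_g$ on the gradient and $\varepsilon_H$ on the Hessian. We speak of an $\varepsilon$-SOSP when both equal $\varepsilon$.

Pumir, Jelassi and Boumal [20] bound the optimality gap of such points after adding to $C$ a Gaussian Wigner matrix of variance $\sigma^2$. Their theorem covers all compact smooth SDPs, with (SDP) as the main application. For $\|C\|_{\rm op}\le1$, $\sigma\le n^{-1/2}$ and $k=\tilde\Omega(\sqrt n)$, it bounds the gap in the perturbed problem, with high probability, by

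$$
n\varepsilon_H+\tfrac12\sqrt n\,\varepsilon_g+O\!\left(n^3\varepsilon_g^2/\sigma^2\right). \tag{1}
$$

Returning to the original cost adds $O(\sigma n^{3/2})$. With the best $\sigma$, an $\varepsilon$-SOSP therefore has gap $O(n^2\varepsilon^{2/3})$. In contrast, for $k=n+1$ the gap is linear in $\varepsilon$ and no noise is needed [4].

This leaves three questions. What is the true size of the last term of (1)? Could a better perturbation restore the linear rate? At which rank does that rate appear?

### Contributions

**Theorem 1.1 (Informal).** *Let $\|C\|_{\rm op}\le1$ and $k=\tilde\Omega(\sqrt n)$.*

1. *With Gaussian noise, for $\sigma^{3/2}\ll\varepsilon\ll\sigma$ and $k\le n/6$, the worst-case gap of an $\varepsilon$-SOSP is $\Theta(n^{1/3}k^{-7/3}\varepsilon^2/\sigma^2)$.*
2. *For $k\le n/2$ over $\mathbb R$, or $k\le n/3$ over $\mathbb C$, no distribution of perturbations guarantees a gap $\mathrm{poly}(n)\,\varepsilon^\alpha$ with $\alpha>2/3$.*
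3. *For $k>n/2$, every $\varepsilon$-SOSP of the unperturbed problem has gap at most $5n\varepsilon$.*

For $k$ near $\sqrt n$, the first statement lowers the factor $n^3$ in (1) to $n^{-5/6}$, and shows that nothing more can be gained. Since (SDP) is a smooth SDP, the lower bounds also limit any improvement of the general theorem of [20].

The proofs rest on three arguments.

1. **A variational construction** (Lemma 3.7). We add a small multiple of the negative nuclear norm to the objective and minimize. This produces approximate SOSPs whose smallest singular values are just large enough to block escape. It works for every sufficiently small perturbation.
2. **Repulsion at the spectral edge** (Lemmas 3.5 and 3.6). At an approximate SOSP, the slack matrix has few significantly negative eigenvalues. The relevant eigenvalue spacing is therefore that of the edge, which is wider than that of the bulk.
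3. **A dimension count in a Clifford module** (Theorem 3.4). For $k>n/2$, it yields tangent vectors that together reproduce the difference between $Y$ and an optimal factor.

### Related work

The smoothed analysis in [20] builds on that of Bhojanapalli et al. [3] for penalized SDPs. Cifuentes and Moitra [7] bring the rank within a factor $1+\eta$ of the Barvinok–Pataki bound [2, 19], at the price of higher powers of $\sigma$ in the tolerance. These works give sufficient tolerances. We know of no earlier proof that the term $\varepsilon_g^2/\sigma^2$ is necessary.

For exact SOSPs, Waldspurger and Waters [23] determine the generic rank threshold. Boumal, Voroninski and Bandeira [5] show that real Max-Cut has no spurious exact SOSP when $k>n/2$. Theorem 3.4 extends this to approximate points by a different proof. O'Carroll, Srinivas and Vijayaraghavan [18] construct spurious local minima for $k\le n/2$. In the real case with $n$ even, our hard cost belongs to their family. At the ranks considered here, a generic perturbation destroys those minima, and our task is to quantify what survives it.

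Mei et al. [16] bound the relative gap by $O(1/k)$ plus a Hessian term, without noise; see [14] for extensions. Lemma 3.6 is a localized form of their random-direction argument. Ding [9] studies local growth around optimal factors, whereas our points are far from optimal. Esfandiari and Hajiaghayi [12] determine the solution rank for purely random costs through the spectral edge.

### Notation

We write $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^*B)$. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are in increasing order. The rows of $Y$ are $y_i$, and $s_{\min}(Y)$ is its $k$th singular value.

Set $(\beta,q)=(1,2)$ over $\mathbb R$ and $(\beta,q)=(2,3)$ over $\mathbb C$. All constants are universal, and $o(1)$ tends to zero as $n\to\infty$, uniformly in the other parameters. Except in Theorem 3.4 and Lemma 3.6, we assume that $n$ exceeds a universal constant.

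## 2 Geometry and approximate stationarity

The search space $\mathcal M$ of (P) consists of the matrices with unit rows. A matrix $U$ is tangent at $Y$ if $\langle u_i,y_i\rangle=0$ for all $i$. For a cost $B$, define

$$
g_B(Y)=\langle B,YY^*\rangle,\qquad \mu_i(Y)=\operatorname{Re}(BYY^*)_{ii},\qquad S=B-\operatorname{Diag}\mu(Y).
$$

Let $\operatorname{gap}_B(Y)$ be $g_B(Y)$ minus the optimal value of (SDP) with cost $B$. We use the stationarity notion of [20].

**Definition 2.1.** A point $Y\in\mathcal M$ is an *$(\varepsilon_g,\varepsilon_H)$-SOSP* for $B$ if $2\|SY\|\le\varepsilon_g$ and $\langle U,SU\rangle\ge-\varepsilon_H\|U\|^2$ for every tangent $U$.

We recall some standard facts. If $X^\star$ is optimal, then

$$
\langle S,YY^*\rangle=0,\qquad \operatorname{gap}_B(Y)=-\langle S,X^\star\rangle. \tag{2}
$$

By strong duality, there is a dual slack $S^\star=B-\operatorname{Diag}\mu^\star\succeq0$ with $S^\star X^\star=0$. Some optimum has rank at most $\sqrt{2n}$ [2, 19]. Adding a real diagonal matrix to $B$ changes neither $S$ nor the gap.

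**Definition 2.2.** *Gaussian noise of level $\sigma$* is a self-adjoint matrix $W$ with density proportional to $\exp(-\beta\|W\|^2/4\sigma^2)$.

Its off-diagonal entries have variance $\sigma^2$. Since the diagonal is irrelevant, this is the model of [20]. Gaussian concentration [8] gives

$$
\mathbb P\{\|W\|_{\rm op}>4\sigma\sqrt n\}\le2e^{-n}. \tag{3}
$$

The $k$ lowest eigenvalues of $W$ occupy an interval whose length has order

$$
\Delta=\sigma k^{2/3}n^{-1/6}.
$$

For $\sqrt n\le k\le n$ we have $\sigma\le\Delta\le\sigma\sqrt n$.

## 3 Sharp bounds for approximate second-order points

We begin with matching bounds for Gaussian noise. Note that $1/(k\Delta^2)=n^{1/3}k^{-7/3}\sigma^{-2}$.

**Theorem 3.1.** *There is a constant $c_0$ with the following property. Let $\|C\|_{\rm op}\le1$, $0<\sigma\le n^{-1/2}$ and $c_0\sqrt{n\log(1/\sigma)}\le k\le n$. Let $W$ be Gaussian noise of level $\sigma$. With probability at least $1-3e^{-n}$, every $(\varepsilon_g,\varepsilon_H)$-SOSP $Y$ for $C+W$ with $\varepsilon_H\le\Delta/c_0$ satisfies*

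$$
\operatorname{gap}_{C+W}(Y)\le 2n\varepsilon_H+c_0\,\frac{\varepsilon_g^2}{k\Delta^2}.
$$

**Theorem 3.2.** *There is a constant $c>0$ with the following property. Let $q$ divide $n$, let $\sqrt{2n}\le k\le n/6$, and suppose*

$$
0<n^5\sigma^{3/2}\le\varepsilon\le n^{-4}\sigma. \tag{4}
$$

*There is a cost $C$ with $\|C\|_{\rm op}\le1$ such that, with probability $1-o(1)$ over Gaussian noise $W$ of level $\sigma$, some $\varepsilon$-SOSP $Y$ for $C+W$ satisfies*

$$
\min\{\operatorname{gap}_{C+W}(Y),\operatorname{gap}_C(Y)\}\ge c\,\frac{\varepsilon^2}{k\Delta^2}.
$$

In the range (4), we have $\varepsilon\le\Delta/c_0$ and $n\varepsilon\le\varepsilon^2/(k\Delta^2)$. The two theorems thus agree up to a constant whenever both rank conditions hold.

The next result allows any noise distribution. It may depend on $n$, $k$ and $\varepsilon$, but not on the cost.

**Theorem 3.3.** *Let $\sqrt{2n}\le k\le n/q$ and $0<\varepsilon\le n^{-15}$. Let $W$ be any random self-adjoint matrix. There is a deterministic $C$ with $\|C\|_{\rm op}\le1$ such that, with probability at least $1/10$, some $\varepsilon$-SOSP $Y$ for $C+W$ satisfies*

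$$
\operatorname{gap}_C(Y)\ge n^{-6}\varepsilon^{2/3}.
$$

Over $\mathbb R$, one more column removes the obstruction.

**Theorem 3.4.** *Let $k>n/2$. For every cost $B$, every $(\varepsilon_g,\varepsilon_H)$-SOSP $Y$ for $B$ satisfies*

$$
\operatorname{gap}_B(Y)\le\sqrt n\,\varepsilon_g+4n\varepsilon_H.
$$

Theorem 3.4 is proved in Appendix F. The other three are derived in Appendix E from the four lemmas below, which are proved in Appendices A–D.

The upper bound combines a probabilistic lemma with a deterministic one.

**Lemma 3.5.** *There is a constant $c_1>0$ such that, for $\sqrt n\le k\le n$, every fixed self-adjoint $M$ and Gaussian noise $W$ of level $\sigma$,*

$$
\mathbb P\left\{\lambda_{\lfloor k/2\rfloor}(M+W)-\lambda_{\lceil k/4\rceil}(M+W)\le4c_1\Delta\right\}\le2^ne^{-c_1k^2}.
$$

**Lemma 3.6.** *Let $Y$ be an $(\varepsilon_g,\varepsilon_H)$-SOSP for $B$. Let $P$ be an orthogonal projector of rank $r\ge3$ on $\mathbb K^k$, and set $\tau=\|YP\|^2$. Then*

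$$
(r-2)\operatorname{gap}_B(Y)\le rn\varepsilon_H+6\|B\|_{\rm op}\tau+\tfrac32\varepsilon_g\sqrt\tau.
$$

For the lower bounds, partition $\{1,\dots,n\}$ into $N=\lfloor n/q\rfloor$ blocks $I_j$. All have size $q$, except that the last also takes the remaining indices. Choose a vector $\omega$ of $q$th roots of unity so that every root occurs in every block. Let $T\in\mathbb K^{n\times N}$ have orthonormal columns, the $j$th being the restriction of $\omega$ to $I_j$ divided by $\sqrt{|I_j|}$. Let $\mathcal D$ be its range, and define

$$
\Pi_0=TT^*,\qquad \xi=(I-\Pi_0)\mathbf 1,\qquad \Pi_1=\frac{\xi\xi^*}{\|\xi\|^2},\qquad \Pi_2=I-\Pi_0-\Pi_1.
$$

The hard cost is

$$
C_\theta=\Pi_2-\theta\,\Pi_1,\qquad 0<\theta\le1.
$$

Call $Y\in\mathcal M$ *flat* if its columns lie in $\mathcal D$. Flat points have cost zero, while $X=\mathbf 1\mathbf 1^*$ has cost about $-n\theta$. Informally, a flat point has no descent direction towards $\mathbf 1\mathbf 1^*$ once its singular values exceed a multiple of $\sqrt{n\theta}$. The noise exerts little force on columns that small.

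Among flat points, only the noise contributes to the cost. This leads to the reduced program

$$
\min_{Z\succeq0}\ \langle T^*WT,Z\rangle\quad\text{subject to}\quad Z_{jj}=|I_j|.
$$

Let $S^\flat=T^*WT-\operatorname{Diag}\alpha\succeq0$ be its optimal dual slack. Complementarity gives $\alpha_jZ_{jj}=(T^*WTZ)_{jj}$. Hence

$$
|\alpha_j|\le\sqrt{n/2}\,\|W\|_{\rm op},\qquad \|S^\flat\|_{\rm op}\le\sqrt n\,\|W\|_{\rm op}. \tag{5}
$$

**Lemma 3.7.** *Let $\sqrt{2n}\le k\le n/q$, $0<\theta\le n^{-8}$ and $0<\delta\le n^{-5}\theta$. Let $W$ be any self-adjoint matrix with $\|W\|_{\rm op}\le n\delta$ and $\lambda_k(S^\flat)\le\delta$. Then $C_\theta+W$ has a $200\,\delta\sqrt{nk\theta}$-SOSP $Y$ with*

$$
\min\{\operatorname{gap}_{C_\theta+W}(Y),\operatorname{gap}_{C_\theta}(Y)\}\ge n\theta/2.
$$

**Lemma 3.8.** *There is a constant $c_2\ge1$ with the following property. If $q$ divides $n$, $\sqrt{2n}\le k\le n/6$, and $W$ is Gaussian noise of level $\sigma$, then $\lambda_k(S^\flat)\le c_2\Delta$ with probability $1-o(1)$.*

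## 4 Applications

Suppose that noise is added deliberately, in order to solve a given instance of Max-Cut or PhaseCut. Theorem 3.1 indicates how much to add.

**Corollary 4.1.** *Let $\|C\|_{\rm op}\le1$, $0<\varepsilon\le n^{-4}$ and $c_0\sqrt{n\log(1/\varepsilon)}\le k\le n$. Take Gaussian noise of level $\sigma=\varepsilon^{2/3}n^{-7/18}k^{-7/9}$. With probability at least $1-3e^{-n}$, every $\varepsilon$-SOSP $Y$ for $C+W$ satisfies*

$$
\operatorname{gap}_C(Y)=O\!\left(n^{10/9}k^{-7/9}\varepsilon^{2/3}\right).
$$

*Proof.* We have $\varepsilon/\sigma\le n^{-1/6}$ and $\sigma\le n^{-1/2}$, so Theorem 3.1 applies. The event in its proof includes $\|W\|_{\rm op}\le4\sigma\sqrt n$. Now use $\operatorname{gap}_C\le\operatorname{gap}_{C+W}+2n\|W\|_{\rm op}$. ∎

For real Max-Cut and inverse-polynomial tolerances, this settles the best exponent $\alpha$ in a guarantee of the form $\mathrm{poly}(n)\,\varepsilon^\alpha$.

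| Rank | Without perturbation | With the best cost-independent perturbation |
|---|---|---|
| $\tilde\Omega(\sqrt n)\le k\le n/2$ | no guarantee [18] | exactly $\alpha=2/3$ |
| $k>n/2$ | $\alpha=1$ is attained | no perturbation is needed for $\alpha=1$ |

In the first row, a stopping rule based on $\varepsilon$-stationarity needs $\varepsilon$ of order $a^{3/2}$, up to powers of $n$, to ensure accuracy $a$. Over $\mathbb C$ the same holds for $k\le n/3$. Our complex examples are general Hermitian costs, and we do not claim that they arise from phase retrieval measurements.

## 5 Conclusion

The dependence of (1) on $\varepsilon_g/\sigma$ is optimal. Its dependence on the dimension is not, and we found the correct order for unit-diagonal programs. The resulting exponent $2/3$ is shared by all cost-independent perturbations, and over $\mathbb R$ it disappears exactly above rank $n/2$.

Our lower bounds concern what approximate stationarity certifies, rather than the iteration count of a particular algorithm. We have not optimized the powers of $n$ in (4) or in Theorem 3.3. The best exponent over $\mathbb C$ for $n/3<k\le n/2$ remains open.

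## A Proof of Lemma 3.5

**Reduction to $M=0$.** We use the gap comparison of Mangoubi and Vishnoi [15], and recall its proof. Start a matrix Brownian motion at a matrix with simple spectrum. Its eigenvalues never collide, and their law is that of the unique strong solution of

$$
d\lambda_i=\sqrt{2/\beta}\,dB_i+\sum_{j\ne i}\frac{dt}{\lambda_i-\lambda_j}
$$

[1, §4.3]. Noise of level $\sigma$ corresponds to time $\sigma^2$. The drift of the gap $d_i=\lambda_{i+1}-\lambda_i$ is

$$
\frac2{d_i}-\sum_{j\ne i,i+1}\frac{d_i}{(\lambda_{i+1}-\lambda_j)(\lambda_i-\lambda_j)},
$$

which is nondecreasing in every other gap.

Drive two solutions by the same Brownian motions. By the mean value theorem, the difference of their gap vectors solves a linear ODE whose off-diagonal coefficients are nonnegative. Such an ODE preserves the nonnegative orthant. Start from $(\lambda_i(M)+\eta i)_i$ and $(\eta i)_i$, and let $\eta\downarrow0$. We find that $\lambda_j(M+W)-\lambda_i(M+W)$ stochastically dominates $\lambda_j(W)-\lambda_i(W)$ for $i<j$. We may thus take $M=0$.

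**An energy bound.** The ordered eigenvalues of $W$ have density proportional to $e^{-H}$, where

$$
H(\lambda)=\beta\Big(\frac{\|\lambda\|^2}{4\sigma^2}-\sum_{i<j}\log(\lambda_j-\lambda_i)\Big)+\text{const}
$$

is convex. Its minimizer is $\lambda^\circ=\sigma x$, where $x_1<\dots<x_n$ are the zeros of the Hermite polynomial $\mathrm{He}_n$. Indeed, Hermite's equation gives $x_i=2\sum_{j\ne i}(x_i-x_j)^{-1}$.

Normalize so that $H(\lambda^\circ)=0$. Convexity gives $H((\lambda+\lambda^\circ)/2)\le H(\lambda)/2$. A change of variables then yields the standard estimate (see [13])

$$
\mathbb E\,e^{H/2}=\frac{\int e^{-H/2}}{\int e^{-H}}\le2^n. \tag{6}
$$

Subtracting the tangent plane at $\lambda^\circ$, which is zero, we also get

$$
H(\lambda)\ge\sum_{i<j}\varphi\Big(\frac{\lambda_j-\lambda_i}{\lambda_j^\circ-\lambda_i^\circ}\Big),\qquad \varphi(t)=t-1-\log t\ge0. \tag{7}
$$

**Spacing of the zeros.** The function $u=e^{-x^2/4}\mathrm{He}_n$ solves $u''+\frac14(R^2-x^2)u=0$ with $R^2=4n+2$. Its zeros are symmetric and lie in $(-R,R)$. Put $m=\lfloor k/2\rfloor$ and $d=x_m+R\le R$.

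On $(x_m-d/2,x_m)$ the coefficient of $u$ is at least $Rd/8$, and there are fewer than $m$ zeros. Sturm's comparison theorem gives $d/2\le m\pi\sqrt{8/(Rd)}$, so $d=O(k^{2/3}R^{-1/3})$.

On $(-R,x_m]$ the coefficient is at most $Rd/2$. Consecutive zeros there are therefore at distance at least $\pi\sqrt{2/(Rd)}=\Omega(k^{-1/3}n^{-1/6})$.

**Conclusion.** At least $k^2/200$ pairs satisfy $\lceil k/4\rceil\le i<j\le m$ and $j-i\ge k/8$. For a small enough $c_1$, each has $\lambda_j^\circ-\lambda_i^\circ\ge8c_1\Delta$. On the event of the lemma, each contributes at least $\varphi(1/2)>1/6$ to (7). By (6) and Markov's inequality, the event has probability at most $2^ne^{-k^2/2400}$. Take $c_1\le1/2400$. ∎

## B Proof of Lemma 3.6

Write $\gamma=\operatorname{gap}_B(Y)$, $L=\|B\|_{\rm op}$, $t_i=\|y_iP\|^2\le1$ and $\Lambda=\operatorname{Diag}t$. Factor an optimum as $X^\star=VV^*$. Let $\Gamma$ have independent standard Gaussian entries over $\mathbb K$, and set

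$$
u_i=v_i\Gamma P(I-y_i^*y_i).
$$

This is the direction used in [16], with the projector $P$ inserted. It is tangent, and

$$
\Xi:=\mathbb E\,UU^*=rX^\star-\Lambda X^\star-X^\star\Lambda+M,\qquad M_{ij}=X^\star_{ij}(y_iy_j^*)(y_jPy_i^*).
$$

The Schur product theorem gives $M\succeq0$. Moreover, $M_{ii}=t_i$ and $\Xi_{ii}=r-t_i$.

Let $\nu=\mu(Y)-\mu^\star$, so that $S=S^\star-\operatorname{Diag}\nu$. Then $\nu_i=\operatorname{Re}(S^\star YY^*)_{ii}$ and $\sum_i\nu_i=\langle Y,S^\star Y\rangle=\gamma$. Define

$$
h=\sum_i\nu_it_i=\langle\Lambda Y,S^\star Y\rangle,\qquad a=\sum_i(L-\mu_i^\star)t_i.
$$

Since $0\preceq S^\star\preceq LI-\operatorname{Diag}\mu^\star$, both $\langle S^\star,M\rangle$ and $\langle\Lambda Y,S^\star\Lambda Y\rangle$ are at most $a$. The second-order condition and $S^\star X^\star=0$ give

$$
-rn\varepsilon_H\le\langle S,\Xi\rangle=\langle S^\star,M\rangle-r\gamma+h\le a+h-r\gamma. \tag{8}
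$$

Cauchy–Schwarz for the form $S^\star$ gives $h\le\sqrt{a\gamma}\le(a+\gamma)/2$. Also,

$$
a=L\tau+\langle YP,(S-B)YP\rangle+h\le A+h,\qquad A:=2L\tau+\tfrac12\varepsilon_g\sqrt\tau.
$$

These two inequalities imply $h\le A+\gamma$ and $a\le2A+\gamma$. Substituting in (8) gives $(r-2)\gamma\le rn\varepsilon_H+3A$. ∎

## C Proof of Lemma 3.7

Subtract from $W$ the diagonal matrix equal to $\alpha_j$ on $I_j$. This changes neither stationarity nor gaps, and now $T^*WT=S^\flat$. We therefore have the following.

- By (5), $\|W\|_{\rm op}\le w:=n^2\delta$.
- The form $v^*Wv$ is nonnegative on $\mathcal D$. It is at most $\delta\|v\|^2$ on some $k$-dimensional subspace $\mathcal L\subseteq\mathcal D$.
- Some flat point has $g_W=0$, because the reduced program has an optimum of rank at most $k$.

**Step 1: coordinates.** Every $Y\in\mathcal M$ can be written uniquely as

$$
Y=D+\mathbf 1p+E,
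$$

where $D$ has columns in $\mathcal D$, $p$ is a row vector and $E=\Pi_2Y$. Then

$$
g_{C_\theta}(Y)=\|E\|^2-\theta\|\xi\|^2\|p\|^2. \tag{9}
$$

Since $\Pi_0\mathbf 1$ is supported on the last block, $3n/4\le\|\xi\|^2\le n$.

We claim that if $\|p\|\le1$, there is a flat point $Y^\flat$ with

$$
\|Dp^*\|\le9\|E\|,\qquad \|D-Y^\flat\|\le9\|E\|+\sqrt n\,\|p\|^2. \tag{10}
$$

For $i\in I_j$, write the $i$th row of $D$ as $\omega_id_j$. From $D=\Pi_0(Y-\mathbf 1p)$ we get $\|d_j\|\le2$. The norm of $\omega_id_j+p=y_i-e_i$ is thus at most $3$, and is within $\|e_i\|$ of $1$. With $m_j=\max_{i\in I_j}\|e_i\|$, this gives

$$
\big|\,\|d_j\|^2+\|p\|^2-1+2\operatorname{Re}(\omega_id_jp^*)\,\big|\le4m_j.
$$

Take $q$ indices of $I_j$ carrying distinct roots. Average the expression inside the absolute value over them, first with weights $1$ and then with weights $\bar\omega_i$. We obtain

$$
\big|\,\|d_j\|^2-1\,\big|\le4m_j+\|p\|^2,\qquad |d_jp^*|\le4m_j.
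$$

Define $Y^\flat$ by replacing each $d_j$ with a nearest unit vector. Blocks have at most five elements and $\sum_jm_j^2\le\|E\|^2$, so (10) follows.

**Step 2: an auxiliary problem.** In the spirit of Ekeland's principle [10], we minimize a slightly modified objective. Set $h=100\sqrt{n\theta}$, so that $h\le100\,n^{-7/2}$. From now on, let $Y$ minimize

$$
F(Y)=g_{C_\theta+W}(Y)-2\delta h\|Y\|_*
$$

over the compact set $\{Y\in\mathcal M:\|p\|^2\le\delta\}$. This set contains every flat point.

Put $Y_1=Y^\flat+\mathbf 1p$. By (10),

$$
\|Y-Y_1\|\le10\|E\|+\sqrt n\,\delta,\qquad \|Y^\flat p^*\|\le18\|E\|+\sqrt n\,\delta.
$$

We have $|g_W(Y)-g_W(Y_1)|\le3w\sqrt n\,\|Y-Y_1\|$ and

$$
g_W(Y_1)-g_W(Y^\flat)=2\operatorname{Re}(\mathbf 1^*WY^\flat p^*)+\|p\|^2\,\mathbf 1^*W\mathbf 1.
$$

Hence

$$
|g_W(Y)-g_W(Y^\flat)|\le66w\sqrt n\,\|E\|+6wn\delta.
$$

The nuclear norms of $Y$ and $Y^\flat$ differ by at most $\sqrt n\,(10\|E\|+2\sqrt{n\delta})$. Using (9) and $\delta h\le w$, we obtain

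$$
\begin{aligned}
F(Y)-F(Y^\flat)&\ge\|E\|^2-n\theta\delta-86w\sqrt n\,\|E\|-6wn\delta-4nh\delta^{3/2}\\
&\ge\tfrac12\|E\|^2-n\theta\delta\Big(1+O(n^4\delta/\theta)+O\big(\sqrt{n\delta/\theta}\big)\Big)\\
&\ge\tfrac12\|E\|^2-2n\theta\delta.
\end{aligned}
$$

The last line uses $\delta\le n^{-5}\theta$. Since $Y$ is a minimizer,

$$
\|E\|\le2\sqrt{n\theta\delta},\qquad F(Y^\flat)\le F(Y')+2n\theta\delta\quad\text{for every flat }Y'. \tag{11}
$$

**Step 3: $s_{\min}(Y^\flat)\ge h/4$.** Apply (11) to a flat point with $g_W=0$. As $\|Y^\flat\|_*\le n$, this gives $g_W(Y^\flat)\le3n\delta h$.

Suppose that $s_{\min}(Y^\flat)<h/4$, with unit right singular vector $z$. The matrix $Y_0=Y^\flat(I-zz^*)$ has rank less than $k$, so some unit $v\in\mathcal L$ is orthogonal to its range. Set $Z=Y_0+hvz^*$. Then

$$
ZZ^*=Y^\flat(Y^\flat)^*-(Y^\flat z)(Y^\flat z)^*+h^2vv^*.
$$

Since $W$ is nonnegative on $\mathcal D$, and $Z$ replaces the smallest singular value of $Y^\flat$ by $h$,

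$$
g_W(Z)\le g_W(Y^\flat)+\delta h^2\le4n\delta h,\qquad \|Z\|_*\ge\|Y^\flat\|_*+\tfrac34h.
$$

The squared row norms of $Z$ are constant on blocks, and their absolute deviations from $1$ sum to at most $2h^2$. Normalizing the rows thus gives a flat $Y'$ with $\|Y'-Z\|\le2h^2$. Cauchy–Schwarz for $W$ on $\mathcal D$ gives

$$
g_W(Y')\le g_W(Z)+4h^2\sqrt{4n\delta hw}+4wh^4.
$$

Also $\|Y'\|_*\ge\|Z\|_*-2\sqrt n\,h^2$. Altogether,

$$
F(Y')-F(Y^\flat)\le\delta h^2\Big(1-\tfrac32+8n^{3/2}\sqrt h+4n^2h^2+4\sqrt n\,h\Big)\le-\tfrac14\delta h^2.
$$

The right-hand side equals $-2500\,n\theta\delta$, which contradicts (11).

**Step 4: the constraint on $p$ is inactive.** By (10) and (11), $\|D-Y^\flat\|=o(1)\,h$. Hence $s_{\min}(D)\ge h/5$. Using (10) again,

$$
\|p\|\le\frac{45\|E\|}{h}\le0.9\sqrt\delta.
$$

Therefore $Y$ is a local minimizer of $F$ on $\mathcal M$.

**Step 5: stationarity and gap.** Let $Q$ be a polar factor of $Y$ with orthonormal columns. Then $\langle Q,Y'\rangle\le\|Y'\|_*$ for all $Y'$, with equality at $Y$. So $Y$ also locally minimizes the smooth function $g_{C_\theta+W}-2\delta h\langle Q,\cdot\rangle$ on $\mathcal M$.

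Let $\rho_i\in[-1,1]$ be the inner product of the $i$th rows of $Q$ and $Y$. With $S$ the slack for $C_\theta+W$, the necessary optimality conditions read

$$
SY=\delta h\,\big(Q-\operatorname{Diag}(\rho)Y\big),\qquad \langle U,(S+\delta h\operatorname{Diag}\rho)U\rangle\ge0\quad\text{for tangent }U.
$$

The matrix $Q-\operatorname{Diag}(\rho)Y$ is the tangent projection of $Q$, so its norm is at most $\sqrt k$. Thus $Y$ is a $(2\delta h\sqrt k,\ \delta h)$-SOSP, and $2\delta h\sqrt k=200\,\delta\sqrt{nk\theta}$.

Finally, (9) gives $g_{C_\theta}(Y)\ge-n\theta\delta$, while $\langle C_\theta,\mathbf 1\mathbf 1^*\rangle\le-3n\theta/4$. Adding $W$ changes the gap by at most $2nw=o(1)\,n\theta$. Both gaps are therefore at least $n\theta/2$. ∎

## D Proof of Lemma 3.8

We test the slack against a spectral projector, as in [17]. The matrix $G=T^*WT$ is Gaussian noise of level $\sigma$ and size $N$. All blocks have equal size, so we may rescale the reduced program to have unit diagonal.

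Write $A=G-\lambda_1(G)I\succeq0$ and $S^\flat=A-\operatorname{Diag}a$. Let $Y_0$ be an optimal factor. Then $AY_0=\operatorname{Diag}(a)Y_0$, and so

$$
f:=\sum_ja_j=\langle Y_0,AY_0\rangle\ge0,\qquad \|a\|^2=\|AY_0\|^2\le\|A\|_{\rm op}f.
$$

Let $V$ contain the $2k\le N$ lowest eigenvectors of $G$. Set $\rho_j=\frac N{2k}\|v_j\|^2$ for its rows $v_j$, and $e=\lambda_{2k}(G)-\lambda_1(G)$. Then

$$
\frac N{2k}\operatorname{Tr}(V^*S^\flat V)\le Ne-f+\|a\|\,\|\rho-\mathbf 1\|\le Ne+\tfrac14\|A\|_{\rm op}\|\rho-\mathbf 1\|^2.
$$

By interlacing and $S^\flat\succeq0$,

$$
\lambda_k(S^\flat)\le\frac1k\operatorname{Tr}(V^*S^\flat V)\le2e+\frac{\|A\|_{\rm op}\|\rho-\mathbf 1\|^2}{2N}. \tag{12}
$$

The range of $V$ is uniformly distributed. Thus $\|v_j\|^2$ has law $\mathrm{Beta}(\beta k,\beta(N-2k)/2)$, or equals $1$ if $N=2k$. It follows that $\rho_j$ has mean $1$ and variance at most $1/k$. By Markov's inequality, $\|\rho-\mathbf 1\|^2/N\le(k/n)^{2/3}$ except with probability $n^{2/3}k^{-5/3}\le n^{-1/6}$. On the event in (3) where $\|W\|_{\rm op}\le4\sigma\sqrt n$, we have $\|A\|_{\rm op}\le8\sigma\sqrt n$. The last term of (12) is then at most $4\Delta$.

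Let $\kappa_j$ be the $j/N$-quantile of the semicircle law on $[-2,2]$. Eigenvalue rigidity [11, Thm. 2.2] implies that, with probability $1-o(1)$,

$$
\big|\lambda_j(G)/(\sigma\sqrt N)-\kappa_j\big|\le N^{-2/3+1/10}\quad\text{for all }j.
$$

Since $\kappa_j+2=O((j/N)^{2/3})$ and $k\ge\sqrt n$, this gives $e=O(\Delta)$. ∎

## E Proofs of Theorems 3.1, 3.2 and 3.3

**Proof of Theorem 3.1.** We use a net of multipliers, as in [3, 20]. If $\|W\|_{\rm op}\le4\sigma\sqrt n$, then $\|C+W\|_{\rm op}\le5$, and $\mu(Y)\in[-5\sqrt n,5\sqrt n]^n$ for all $Y\in\mathcal M$. This cube has a fixed $c_1\Delta$-net in the maximum norm with at most $\sigma^{-3n}$ points.

Apply Lemma 3.5 to $M=C-\operatorname{Diag}\mu$ for each $\mu$ in the net. For large $c_0$, the total failure probability is at most $\sigma^{-3n}2^ne^{-c_1k^2}\le e^{-n}$. By (3) and Weyl's inequality, with probability at least $1-3e^{-n}$,

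$$
\lambda_{\lfloor k/2\rfloor}(S)-\lambda_{\lceil k/4\rceil}(S)\ge2c_1\Delta\quad\text{for all }Y\in\mathcal M.
$$

Let $Y$ be an $(\varepsilon_g,\varepsilon_H)$-SOSP with $\varepsilon_H\le c_1\Delta$. Suppose $S$ has $j$ eigenvalues below $-\varepsilon_H$. The matrices with columns in the corresponding eigenspace form a real space of dimension at least $jk$. This space contains no nonzero tangent vector, and the tangent space has codimension $n$. Hence $j\le n/k<k/4$, and so $\lambda_{\lfloor k/2\rfloor}(S)\ge c_1\Delta$.

Let $P$ project onto the vectors $z$ for which $Yz$ is orthogonal to the $\lfloor k/2\rfloor$ lowest eigenvectors of $S$. Its rank is at least $k/2$, and

$$
c_1\Delta\|YP\|\le\|SYP\|\le\varepsilon_g/2.
$$

Insert this in Lemma 3.6, using $\|C+W\|_{\rm op}\le5$ and $\Delta\le1$. ∎

**Proof of Theorem 3.2.** Set $\delta=c_2\Delta$ and $\theta=\varepsilon^2/(200^2\delta^2nk)$. By (4),

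$$
\theta\le\frac{\varepsilon^2}{\sigma^2}\le n^{-8},\qquad \frac\delta\theta=O\Big(\frac{\sigma^3k^3\sqrt n}{\varepsilon^2}\Big)=O(n^{-13/2})\le n^{-5}.
$$

By (3) and Lemma 3.8, the conditions on $W$ in Lemma 3.7 hold with probability $1-o(1)$. With $C=C_\theta$, that lemma gives an $\varepsilon$-SOSP whose two gaps are at least $n\theta/2=\Omega(\varepsilon^2/(k\Delta^2))$. ∎

**Proof of Theorem 3.3.** We may assume that $W$ has zero diagonal. Set

$$
\theta=n^2\varepsilon^{2/3}\le n^{-8},\qquad \delta=n^{-5}\theta,\qquad r=\delta/\sqrt n.
$$

*Small noise.* Suppose that $\mathbb P\{\|W\|\le r\}\ge1/10$, and take $C=C_\theta$. On that event, (5) shows that Lemma 3.7 applies. Its tolerance is at most $200\,n^{-4}\theta^{3/2}\le\varepsilon$, and the gap is at least $n^3\varepsilon^{2/3}/2$.

*Large noise.* Otherwise, let $x$ be uniform on $\{\pm1\}^n$ and independent of $W$. Given $W$, the variable $x^*Wx$ has mean zero and variance at most $2\|W\|^2$. By Cantelli's inequality, it is at least $-\|W\|/2$ with probability at least $1/9$. By averaging, there is a fixed $x$ for which

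$$
\|W\|>r\quad\text{and}\quad x^*Wx\ge-\|W\|/2
$$

hold with probability at least $1/10$. Take $C=-\frac r{4n^2}xx^*$, and work on this event.

Let $X=YY^*$ be optimal for $C+W$, with $Y\in\mathcal M$. Then $Y$ is an exact SOSP. Comparison with the feasible matrix $I-W/\|W\|$ gives

$$
\langle W,X\rangle\le-\|W\|+r/4\le-\tfrac34\|W\|.
$$

Thus $\langle W,xx^*-X\rangle\ge\|W\|/4$, and $\|xx^*-X\|\ge1/4$. Since $\|X\|\le n$, we also have $\|xx^*-X\|^2\le2(n^2-x^*Xx)$. Therefore

$$
\operatorname{gap}_C(Y)=\frac r{4n^2}\,(n^2-x^*Xx)\ge\frac r{128n^2}\ge n^{-6}\varepsilon^{2/3}.\qquad ∎
$$

## F Proof of Theorem 3.4

**The complex case.** Fix $u\in\mathbb C^n$. Tangency of $uz^*$ imposes $n$ real linear conditions on $z\in\mathbb C^k$. As $2k>n$, there is a nonzero solution. Hence $S\succeq-\varepsilon_HI$, and (2) bounds the gap by $n\varepsilon_H$.

**The real case.** Write an optimum as $X^\star=VV^\top$ with $V\in\mathbb R^{n\times n}$. Following Tsirelson [21], we represent unit vectors by involutions. For every $m$, there is a linear map $J_m$ from $\mathbb R^m$ to real symmetric traceless matrices with $J_m(v)^2=\|v\|^2I$. For instance, send the $a$th basis vector to

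$$
\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-a)}.
$$

Set $A_i=J_n(v_i)\otimes I$ and $A_i'=I\otimes J_k(y_i)$, both of size $d=2^{n+k}$. The product $A_iA_i'$ is a symmetric traceless involution. Hence $A_i-A_i'=A_i(I-A_iA_i')$ has rank $d/2$. The system

$$
(A_i-A_i')\,Z\,y_i^\top=0,\qquad i=1,\dots,n,
$$

therefore imposes at most $nd/2<kd$ linear conditions on $Z\in\mathbb R^{d\times k}$. Choose a solution with $\|Z\|=1$.

For $\ell=1,\dots,d$, let the $i$th row of $U_\ell$ be the $\ell$th row of $(A_i-A_i')Z$. The system says exactly that every $U_\ell$ is tangent at $Y$.

The maps $v\mapsto(J_n(v)\otimes I)Z$ and $y\mapsto(I\otimes J_k(y))Z$ are linear isometries into $\mathbb R^{dk}$. Apply them to the rows of $V$ and $Y$ to obtain $\tilde V$ and $\tilde Y$. Then

$$
\tilde V\tilde V^\top=X^\star,\qquad \tilde Y\tilde Y^\top=YY^\top,\qquad \sum_\ell U_\ell U_\ell^\top=(\tilde V-\tilde Y)(\tilde V-\tilde Y)^\top.
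$$

In particular, $\|S\tilde Y\|=\|SY\|$, $\|\tilde V\|=\sqrt n$ and $\sum_\ell\|U_\ell\|^2\le4n$. Summing the second-order condition over $\ell$ and using (2),

$$
-4n\varepsilon_H\le\langle S,X^\star\rangle+\langle S,YY^\top\rangle-2\langle S\tilde Y,\tilde V\rangle\le-\operatorname{gap}_B(Y)+\sqrt n\,\varepsilon_g.\qquad ∎
$$
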